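\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\cov}{\operatorname{cov}}

\title{Fixed-Point Drafting: The Approximability of Optimal\\ Draft Trees in Speculative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-draft speculative sampling, a drafter proposes a random tree of tokens, and a verifier accepts one branch while preserving the target distribution. Existing theory optimizes the verifier for a given draft distribution. We optimize the draft distribution as well. The drafter holds a forecast, which is a distribution over possible targets, and aims to maximize the expected number of accepted tokens within a budget. We prove that it is NP-hard to achieve more than a $1-1/e\approx0.632$ fraction of the optimum, even for a single step, and that rules which use only the mean of the forecast achieve no constant fraction. We then match this threshold. Independent chains drawn from the solution of a convex program achieve a $1-1/e$ fraction of every token-by-token scheme with the same expected number of nodes, whatever its tree shape, draft correlations and transport plans. They achieve the same fraction of every lossless scheme with the same number of leaves. The program has one variable per prefix, so we replace it by a fixed-point equation that is solved one token at a time. The resulting drafter is autoregressive, runs in polynomial time, and achieves $0.631$ of the best token-by-token scheme. Verification is exactly lossless and reads target probabilities only on the draft tree.
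\end{abstract}

\section{Introduction}

Speculative sampling \citep{leviathan,chen} speeds up a large target model by checking several cheap guesses in one forward pass. In its multi-draft form, the guesses are a set or a tree of tokens. The speedup depends on two decisions: which random tree to draft, and how to verify it.

The second decision is well understood for one step. \citet{spectr} expressed it as an optimal transport linear program (OTLP). \citet{khisti} and \citet{hu} characterized the optimal acceptance rate, and \citet{global} gave an algorithm that approximates the optimal transport itself for i.i.d.\ drafts. All of these works take the draft distribution as given. Yet their own comparisons show that the optimum changes with the drafting rule, and that the better rule depends on the setting.

Much less is known about the first decision. The best \emph{deterministic} tree consists of the most likely prefixes, but it can be far worse than a random tree. Optimizing over \emph{random} trees means choosing a distribution over exponentially many trees, where the value of each distribution is itself a large transport problem. We know of no earlier drafting algorithm with a guarantee relative to this optimum, and no earlier limit on what such an algorithm could achieve.

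\textbf{We show that $1-1/e$ is the limit for efficient drafting, and we give a polynomial-time autoregressive drafter that comes within $0.002$ of it against all token-by-token schemes on arbitrary trees.} Token-by-token schemes are those that solve one transport problem at each node of the accepted branch. They include SpecTr with any OTLP solution, SpecInfer, Sequoia and EAGLE-2. Our contributions are as follows.
\begin{itemize}
\item We prove that it is NP-hard to tell whether $K$ drafts can be accepted with probability one, or $cK$ drafts cannot be accepted with probability above $1-e^{-c}+\epsilon$ (Theorem~\ref{thm:hard}). We also show that i.i.d.\ sampling, sampling without replacement and top-$n$ drafting from a perfectly calibrated draft model have no constant approximation ratio (Theorem~\ref{thm:mean}).
\item We give a lossless verifier for independent chains whose accepted length has a closed form that is concave in the draft distribution. Maximizing it attains the hardness threshold exactly (Theorem~\ref{thm:convex}). In particular, a token-by-token scheme gains at most a factor $e/(e-1)$ over well-chosen independent chains, even when the chains are charged separately for shared prefixes.
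\item We remove the dependence on the number of prefixes with \textbf{fixed-point drafting}, which computes each next-token distribution from the current prefix alone (Theorems~\ref{thm:fixed} and~\ref{thm:budget}).
\end{itemize}
Table~\ref{tab:results} lists the guarantees, including those against verifiers that know the whole target distribution.

\begin{table}[t]
\centering\small
\begin{tabular}{lllcc}
\toprule
\textbf{Competing tree} & \textbf{Competing verifier} & \textbf{Forecast} & \textbf{Convex program} & \textbf{Fixed point}\\
\midrule
any, $B$ nodes & token-by-token & any & $1-1/e$ & $0.631$\\
full-depth, $B$ nodes & any lossless & any & $1/2$ & $0.398$\\
any, $B$ nodes & any lossless & independent rows & $1/e$ & --\\
any, $n$ leaves & any lossless & any & $1-(1-1/n)^n$ & --\\
\bottomrule
\end{tabular}
\caption{Guaranteed fraction of the best competitor's accepted length, at the same budget. Node budgets hold in expectation. In every row, it is NP-hard to guarantee a constant above $1-1/e$.}
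\label{tab:results}
\end{table}

\section{Related Work}

For a fixed i.i.d.\ draft distribution and one step, K-SEQ \citep{spectr} achieves a $1-1/e$ fraction of the OTLP optimum. This constant is the usual price of replacing a correlated choice by an independent one \citep{agrawal}. Our benchmark differs in that the drafts, the tree and the verifier all vary. For several steps, block verification \citep{block} is optimal on one chain. \citet{gbv} described all lossless verifiers of i.i.d.\ chains by an exponentially large LP, and \citet{traversal,univer} developed further tree verifiers. Lemma~\ref{lem:capacity} restates constraints from the LP of \citet{gbv}, and our verifier has the acceptance probabilities of block verification when there is one chain.

On the drafting side, \citet{spechub} and \citet{hu} proposed particular joint distributions for which optimal verification is easy. The optimal deterministic tree underlies SpecExec \citep{specexec} and EAGLE-2 \citep{eagle2}, and \citet{pankratov} analyzed it for targets with i.i.d.\ random rows. Sequoia \citep{sequoia} optimizes the shape of a sampled tree under a fixed sampling rule, and \citet{kobus} do so for exponential races. Recent work builds adaptive stochastic trees \citep{rheo,zeng}, studies rates for large budgets \citep{pan}, or trains the drafter for acceptance or for the number of rounds \citep{distillspec,zhao}. We ask for a guarantee at each finite budget against all draft distributions.

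Three techniques come from other areas. The hardness proof follows the reduction of \citet{feige} for maximum coverage. As in \citet{domatic}, it uses the symmetry of graph colorings to spread solutions uniformly. Choosing the candidate with the smallest random label is in the spirit of the Poisson functional representation \citep{li}. Tuning a local payoff so that its equilibria are nearly optimal is an idea from covering games \citep{gairing}.

\section{Background on the Drafting Problem}

\subsection{Schemes and Forecasts}

Let $\V$ be a vocabulary of size $V$ and let $L$ be the maximum draft depth. A \textbf{prefix} is a string of length at most $L$, and $y\preceq x$ means that $x$ extends $y$. Sums written $\sum_x$ run over nonempty prefixes. A \textbf{target} $p$ assigns a next-token distribution $p(\cdot|y)$, called its row, to each prefix $y$. For $y\preceq x$, we write $p(x|y)$ for the probability of continuing $y$ to $x$, and $p(x)=p(x|\emptyset)$.

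A \textbf{draft tree} $T$ is a prefix-closed set containing the root $\emptyset$, and $|T|$ is its number of non-root nodes. A \textbf{scheme} $\Sch$ draws $T$ without looking at $p$. Its verifier then returns an accepted prefix $X\in T$ and one more token $Z$. The scheme is \textbf{lossless} if, for every $p$, continuing $XZ$ with samples from $p$ gives a string of length $L+1$ with law $p$. It is \textbf{full-depth} if all leaves of $T$ always have depth $L$. Competing verifiers may read all of $p$ and take unlimited time.

A drafter that knew $p$ would simply draft from $p$, so the drafting problem is a problem about uncertainty. We model it by a \textbf{forecast}, an arbitrary probability distribution over targets. An ensemble of draft models is a forecast, and so is one draft model with random errors in its logits. We write $\E_p$ for the average over the forecast. The \textbf{drafting problem} is
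\begin{equation}
\max_{\Sch}\ \alpha(\Sch)\quad\text{s.t.}\quad \size(\Sch)\le B,
\qquad\text{where}\quad \alpha(\Sch)=\E|X|,\quad \size(\Sch)=\E|T|.
\label{eq:problem}
\end{equation}
We also consider a bound on the number of leaves. When $L=1$, $\alpha$ is the acceptance rate, and the best verifier for each $p$ solves the OTLP. The forecast affects only speed: our schemes are lossless for every target, including targets that the forecast rules out.

\begin{example}\label{ex:gap}
Let $L=1$ and $\V=[n]\times[D]$. Draw a uniformly random map $f:[D]\to[n]$, and let $p$ be uniform on $\{(f(b),b):b\in[D]\}$. A fixed set of $n$ drafts has acceptance rate $1/D$. Any distribution gives the support of $p$ expected mass $1/n$. By Jensen's inequality, $n$ i.i.d.\ drafts therefore have acceptance rate at most $1-(1-1/n)^n$. But drafting $[n]\times\{b\}$ for a uniform $b$ has acceptance rate one, since the verifier can return $(f(b),b)$.
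\end{example}

\subsection{Token-by-Token Schemes}

A \textbf{token-by-token scheme} draws a tree $T$ together with a seed $W_y$ for each prefix $y$. Their joint law is arbitrary but independent of $p$. Let $W_{<y}$ be the seeds at the proper prefixes of $y$. The verifier walks down from the root. At $y$ it draws the next token from a distribution $k(\cdot|y)$ that depends on $p$, $W_{<y}$ and $W_y$, and that satisfies
\begin{equation}
\E_W[\,k(\cdot|y)\mid W_{<y}\,]=p(\cdot|y)\qquad\text{for every }p.
\label{eq:tbt}
\end{equation}
The walk stops at the first token that leaves $T$.

If $W_y$ lists the drafted children of $y$, then \eqref{eq:tbt} says that $k$ is a feasible transport plan. This gives SpecTr, SpecInfer \citep{specinfer} and Sequoia. Constant seeds give deterministic trees, and Gumbel seeds give schemes based on shared noise. We allow $T$ to depend on all seeds in any way.

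For $y\preceq x$, let $k(x|y)$ be the product of the walk's transition probabilities from $y$ to $x$. Put $k(x)=k(x|\emptyset)$ and $\gamma(x)=\E_p\,k(x)$. Thus $\gamma(x)$ is the probability of reaching $x$ given the seeds, and it is a function of $W_{<x}$. The tower property gives
\begin{equation}
\E_W[\,k(x|y)\mid W_{<y}\,]=p(x|y),\qquad
\alpha(\Sch)=\E\sum_{x\in T}\gamma(x).
\label{eq:tower}
\end{equation}

\subsection{The Capacity Bound}

For a nonnegative function $\mu$ on prefixes, define its \textbf{bottleneck ratio}
\begin{equation}
m_\mu(x)=\min_{\emptyset\preceq y\preceq x}\frac{\mu(y)}{p(y)}.
\end{equation}
Every term multiplied by $p(x)$ is taken to be zero when $p(x)=0$. The next lemma bounds all lossless verifiers at once. Its proof is in Appendix~\ref{app:capacity}.

\begin{lemma}\label{lem:capacity}
In a lossless scheme with inclusion probabilities $\pi(x)=\PP(x\in T)$, every target satisfies
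\begin{equation}
\PP(x\preceq X)\ \le\ a(x):=p(x)\,m_\pi(x)=\min_{y\preceq x}\pi(y)\,p(x|y).
\label{eq:capacity}
\end{equation}
\end{lemma}

\section{Limits of Efficient Drafting}

Example~\ref{ex:gap} shows that the right correlation between drafts can be worth a factor of almost $e/(e-1)$. Our first result says that finding such a correlation is intractable. The forecast here is given explicitly, as a list of probability vectors with weights.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $c,\epsilon>0$. Given a forecast with $L=1$ and an integer $K$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some lossless scheme with $K$ drafts has $\alpha=1$.
\item[(b)] Every lossless scheme of size at most $cK$ has $\alpha\le1-e^{-c}+\epsilon$.
\end{enumerate}
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time drafter of size at most $cK$ achieves $\alpha\ge1-e^{-c}+2\epsilon$ in case (a), even with an optimal verifier.
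\end{theorem}

The proof is in Appendix~\ref{app:hard}. The scheme in case (a) is token-by-token and full-depth, and the forecast has only one relevant row. So the case $c=1$ applies to every row of Table~\ref{tab:results}.

A second limit concerns information. A draft model trained perfectly by cross-entropy outputs the mean $q=\E_p\,p$. Call a single-step drafting rule \textbf{mean-based} if the law of its drafts depends on the forecast only through $q$. This covers i.i.d.\ sampling, sampling without replacement, top-$n$ drafting and the greedy rule of \citet{hu}, at any temperature and with any top-$k$ truncation.

\begin{theorem}\label{thm:mean}
Fix a mean-based rule with $n$ drafts, and give it an optimal verifier.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a forecast on which its acceptance rate is at most $\epsilon$ times that of the best single draft.
\item[(b)] For every $2\le K\le n$, there is a forecast on which it rejects with probability at least $\frac{K-1}{e(n+1)}$, while some scheme with $K$ drafts never rejects.
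\end{enumerate}
\end{theorem}

See Appendix~\ref{app:mean} for the proof. A mean-based rule thus needs $\Omega(K/\epsilon)$ drafts to come within $\epsilon$ of the best $K$ drafts. We will see that $\lceil K\ln(1/\epsilon)\rceil$ drafts suffice when the forecast is used. By Theorem~\ref{thm:hard}, the factor $\ln(1/\epsilon)$ is the best possible in polynomial time.

\section{Verification By Smallest Label}
\label{sec:verify}

Our drafts are independent chains of random length. A \textbf{flow} is a nonnegative function $\nu$ on prefixes with $\nu(y)\ge\sum_{z\in\V}\nu(yz)$, where $\nu=0$ beyond depth $L$. A \textbf{chain} from $\nu$ starts at the root, moves from $y$ to $yz$ with probability $\nu(yz)/\nu(y)$, and stops with the remaining probability. The draft tree is the union of the chains.

Each chain produces a label $U\in[0,1]$ and a candidate output $(X,Z)$ in one backward pass. At a node $y$ of the chain, set
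\begin{equation}
\rho(z)=\frac{\nu(yz)}{\nu(y)\,p(z|y)},\qquad \rho(z)=\infty\ \text{ if } p(z|y)=0.
\end{equation}
Starting from the last node and ending at the root, apply the following rule.
\begin{enumerate}
\item If the chain continues from $y$ to $yz$ and the current label satisfies $\rho(z)U\le1$, replace $U$ by $\rho(z)U$ and keep the candidate.
\item Otherwise, set $X=y$ and draw $(Z,U)$ with density proportional to $p(z|y)\,\mathbf 1[\rho(z)<u\le1]$.
\end{enumerate}
The \textbf{smallest-label verifier} returns the candidate whose final label is smallest. If there are no chains, it returns the root and one target sample. It takes $O(V)$ time per chain node and reads no target row outside the tree.

\begin{lemma}\label{lem:verify}
The smallest-label verifier is lossless. With $n$ chains from a flow $r$ with $r(\emptyset)=1$, its expected accepted length is
\begin{equation}
A_n(r)=\E_p\sum_x p(x)\big[1-(1-m_r(x))^n\big].
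\end{equation}
With a $\mathrm{Poisson}(\nu(\emptyset))$ number of chains from a flow $\nu$, its size is at most $|\nu|:=\sum_x\nu(x)$, and its expected accepted length is
\begin{equation}
A(\nu)=\E_p\sum_x p(x)\big[1-e^{-m_\nu(x)}\big].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:verify}. The Poisson count only simplifies formulas. Rounding $\nu(\emptyset)$ randomly to an adjacent integer with the same mean does at least as well, because $1-(1-m)^n$ is concave in $n$.

\section{Near-Optimal Drafting By Convex Optimization}
\label{sec:convex}

The bottleneck ratio is a minimum of linear functions of the flow. Hence $A$ and $A_n$ are concave, and maximizing them over flows is a convex program. This program does not involve correlations, tree shapes or transport plans, yet it competes with schemes that optimize all three.

\begin{theorem}[Convex Drafting]\label{thm:convex}
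Fix any forecast, and let $A^*(B)=\sup\{A(\nu):\nu\text{ is a flow},\ |\nu|\le B\}$. For every scheme $\Sch$ of size at most $B$:
\begin{enumerate}
\item[(a)] $A^*(B)\ge(1-1/e)\,\alpha(\Sch)$ if $\Sch$ is token-by-token;
\item[(b)] $A^*(B)\ge\alpha(\Sch)/2$ if $\Sch$ is lossless and full-depth;
\item[(c)] $A^*(B)\ge\alpha(\Sch)/e$ if $\Sch$ is lossless and the rows of $p$ are independent under the forecast.
\end{enumerate}
Furthermore, for every lossless scheme $\Sch$ whose trees have at most $K$ leaves,
\begin{enumerate}
\item[(d)] $\max_r A_n(r)\ge\big(1-(1-1/K)^n\big)\,\alpha(\Sch)$.
\end{enumerate}
Given samples from the forecast, both programs can be solved to expected additive error $\epsilon$ in time polynomial in the number of prefixes, the budget and $1/\epsilon$.
\end{theorem}

Parts (a) and (d) match Theorem~\ref{thm:hard}. For $L=1$, the program in (d) has $V$ variables and is separable. When $n\ge2$, its optimality condition says that a probability vector $r$ is a maximizer exactly when, for some $\lambda\ge0$,
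\begin{equation}
\E_p\Big[\mathbf 1[p(i)>r(i)]\,\big(1-r(i)/p(i)\big)^{n-1}\Big]\le\lambda\quad\forall i\in\V,
\qquad\text{with equality if }r(i)>0.
\end{equation}
So the drafter should output a smoothed \emph{quantile} of each target probability in place of its mean. The drafts are i.i.d., so they can also be passed to the OTLP solver of \citet{global}.

The main difficulty in the multi-step parts is the minimum in $m_\nu$: a single underfunded ancestor limits every prefix below it. The next lemma controls all ancestors at once. We prove it, along with Theorem~\ref{thm:convex}, in Appendix~\ref{app:convex}.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $g:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $g(0)=0$.
\begin{enumerate}
\item[(a)] Take a token-by-token scheme and a nondecreasing $\psi:[0,1]\to[0,\infty)$, and set $\mu(x)=\E_W\psi(\gamma(x))$. Then for every prefix $x$,
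\begin{equation}
\E_p\big[p(x)\,g(m_\mu(x))\big]\ \ge\ \E_W\big[\gamma(x)\,g(\psi(\gamma(x)))\big].
\end{equation}
\item[(b)] Take $\pi$ and $a$ from Lemma~\ref{lem:capacity}, and suppose $\mu\ge h\pi$, where $h\ge0$ is nonincreasing along paths. Then $p(x)\,g(m_\mu(x))\ge a(x)\,g(h(x))$ for every $p$ and $x$.
\end{enumerate}
\end{lemma}

\section{Polynomial-Time Drafting via Fixed Points}
\label{sec:fixed}

The program in Section~\ref{sec:convex} has about $V^L$ variables. We now give a drafter that visits only the prefixes it drafts. It charges a price $\lambda$ per node, and funds each prefix in proportion to a discounted probability that the verifier accepts it. That probability depends on the funding, so the rule is a fixed-point equation.

\subsection{The Fixed-Point Equation}

Let $\beta=e^{-9/7}$, and split the acceptance curve as $1-e^{-m}=\chi_0(m)+F(m)$, where
\begin{equation}
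\chi_0(m)=\int_0^m(e^{-s}-\beta)_+\,ds,\qquad F(m)=\int_0^m\min(e^{-s},\beta)\,ds.
\end{equation}
Both parts are concave and nondecreasing. The first will pay for the drafts, and the second will be the surplus. To allow exact arithmetic, fix a concave, nondecreasing, piecewise linear function $\chi$ with finitely many rational pieces and $(1-10^{-4})\chi_0\le\chi\le\chi_0$.

Define $\nu_\lambda$ from the root down. If $x$ has parent $y$, then $\nu_\lambda(x)$ is the largest $v\ge0$ with
\begin{equation}
\lambda v\ \le\ \E_p\Big[p(x)\,\chi\Big(\min\Big\{m_{\nu_\lambda}(y),\frac{v}{p(x)}\Big\}\Big)\Big].
\label{eq:fixed}
\end{equation}
At the root, the condition is $\lambda v\le\chi(v)$. The right side of \eqref{eq:fixed} is continuous and bounded in $v$, so the largest solution exists and gives equality. It involves only the path to $x$. Algorithm~\ref{alg:fixed} gives the whole procedure for a forecast consisting of $M$ autoregressive models.

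\begin{algorithm}[t]
\caption{Fixed-Point Drafting}\label{alg:fixed}
\KwIn{forecast models $p_1,\ldots,p_M$ with weights, depth $L$, price $\lambda$}
\KwOut{accepted prefix $X$ and next token $Z$}
Let $\nu(\emptyset)$ be the largest $v$ with $\lambda v\le\chi(v)$, and draw $N\sim\mathrm{Poisson}(\nu(\emptyset))$\;
\For{each of $N$ independent chains}{
  $y\gets\emptyset$\;
  \While{$|y|<L$ and the chain has not stopped}{
    Read the $M$ rows at $y$, and solve \eqref{eq:fixed} for $\nu(yz)$ for every $z\in\V$\;
    Move to $yz$ with probability $\nu(yz)/\nu(y)$, and otherwise stop\;
    Update $p_j(y)$ and the bottleneck ratio for each model $j$\;
  }
}
Call the target once on the union of the chains\;
\Return the output of the smallest-label verifier\;
\end{algorithm}

\subsection{Approximation Guarantees}

Although \eqref{eq:fixed} never looks ahead, taking its largest solution makes it dominate every funding plan that pays for itself at each prefix. The transfer lemma turns a competing scheme into such a plan. This gives our main algorithmic result.

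\begin{theorem}[Fixed-Point Drafting]\label{thm:fixed}
For every forecast and every $\lambda>0$, the function $\nu_\lambda$ is a flow, and
\begin{equation}
A(\nu_\lambda)-\lambda|\nu_\lambda|\ \ge\ c\,\alpha(\Sch)-\lambda\size(\Sch),
\end{equation}
where $c=0.631$ if $\Sch$ is any token-by-token scheme, and $c=0.398$ if $\Sch$ is any lossless full-depth scheme.
\end{theorem}

Choosing the price by simulation turns this into a guarantee for \eqref{eq:problem}.

\begin{theorem}\label{thm:budget}
Suppose the forecast consists of $M$ weighted models whose rows can be queried, and let $B\ge1$ and $\epsilon,\delta\in(0,1)$. In time $\mathrm{poly}(M,V,L,B,1/\epsilon,\log(1/\delta))$, one can compute a distribution on at most two prices such that the following holds with probability $1-\delta$. Algorithm~\ref{alg:fixed}, run with a price from this distribution, has size at most $B$ and accepted length at least $c\,\alpha(\Sch)-\epsilon$, for every $\Sch$ of size at most $B$ and its constant $c$ from Theorem~\ref{thm:fixed}. Each chain node costs $M$ row queries and $O(VM\log(2M))$ arithmetic operations.
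\end{theorem}

Both theorems are proved in Appendix~\ref{app:fixed}. The hard forecasts of Theorem~\ref{thm:hard} are of this form, so $0.631$ cannot be raised above $1-1/e=0.6321\ldots$ unless $\mathrm{NP}=\mathrm{RP}$.

\section{Conclusion}

We treated the draft distribution as a variable of the optimization, and found that efficient drafting meets a sharp barrier at $1-1/e$. Independent chains reach this barrier against token-by-token schemes on arbitrary trees, and against all lossless schemes with the same number of leaves. Reaching it requires a drafter that models its own uncertainty, since the mean forecast gives no constant ratio.

Several questions remain. The autoregressive drafter falls about $0.001$ short of the barrier. For node budgets and unrestricted verifiers, our constants do not match it, and we prove no constant when the tree is unbalanced and the forecast has dependent rows. Our objective is the accepted length of one target call, averaged over the forecast. We have not measured the algorithm on language models.

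\section*{Reproducibility Statement}

This paper is theoretical, and Appendices~\ref{app:capacity} to~\ref{app:fixed} contain the proofs. The external results we use are stated where they are applied. The only substantial numerical calculation is in Lemma~\ref{lem:numeric}, and it can be checked by hand.

\newpage
\appendix

\section{Proof of the Capacity Bound}
\label{app:capacity}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Fix $p$. Let $s(x)=\PP(x\preceq X)$, and let $Y$ be the string obtained by continuing $XZ$ from $p$. The event $xz\preceq Y$ splits into three disjoint cases. Either $xz\preceq X$, or $(X,Z)=(x,z)$, or $X$ is shorter than $x\preceq Y$ and the continuation draws $z$ after $x$. Losslessness gives
\[
p(x)p(z|x)=s(xz)+\PP(X=x,Z=z)+\big(p(x)-s(x)\big)p(z|x).
\]
Hence $s(xz)\le s(x)p(z|x)$, and by iteration $s(x)\le s(y)p(x|y)$ for all $y\preceq x$. Finally, $s(y)\le\pi(y)$ because $X\in T$ and $T$ is prefix-closed.
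\end{proof}

We record some consequences for later use. The function $a$ in \eqref{eq:capacity} satisfies $a(\emptyset)=1$, $a\le\min(\pi,p)$, and $a(x)\le a(y)p(x|y)$ for $y\preceq x$. So $a$ is a flow, and so is $\bar a=\E_p\,a$. Also,
\begin{equation}
\alpha(\Sch)\le|\bar a|\le\sum_x\pi(x)=\size(\Sch).
\label{eq:abar}
\end{equation}

\section{Hardness of Drafting}
\label{app:hard}

The proof of Theorem~\ref{thm:hard} uses two published results.

\begin{theorem}[\citealp{petrank}]
For some $\delta_0>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.
\end{theorem}

\begin{theorem}[\citealp{raz}]
For all $\delta,s>0$ and every bound on the answer alphabets, there is an $\ell$ such that the $\ell$-fold parallel repetition of any two-prover one-round game of value at most $1-\delta$ has value at most $s$.
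\end{theorem}

Given a graph with edge set $E$, consider the following game. One prover receives a uniform edge and answers with a proper $3$-coloring of its endpoints. The other receives a uniform endpoint of that edge and answers with a color. They win if they agree on that endpoint. The second prover's strategy is a coloring of the graph, so in the negative case the value is at most $1-\delta_0/2$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For integers $k\ge2$, $D\ge1$ and a real $s>0$, define the concave increasing function
\[
G(t)=1-(1-1/k)^{kt}+kt/D+k^2D^2s.
\]
Choose $k$, then $D$, then $s$, so that $G(c)\le1-e^{-c}+\epsilon$. Choose $\ell$ so that the repeated game has value at most $s$ in the negative case. All of these are constants.

\emph{The forecast.} A label of $u\in E^\ell$ consists of a proper coloring of each of its $\ell$ edges, chosen separately. If $w$ is a tuple of endpoints of these edges, let $\sigma|_w\in[3]^\ell$ be the colors that the label $\sigma$ gives them. The tokens are the pairs $(u,\sigma)$, and $K=|E|^\ell$.

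To draw a target, first draw a question $w$ for the second prover in the repeated game. Given $w$, draw $u_1,\ldots,u_k$ independently from the conditional law of the first prover's question. Each $u_j$ is then uniform on $E^\ell$. Also draw an independent uniform map $f:[3]^\ell\to[k]$. The target determined by $(w,u_1,\ldots,u_k,f)$ samples a token as follows. It picks $b\in[3]^\ell$ uniformly, sets $j=f(b)$, picks $\sigma$ uniformly among the $2^\ell$ labels of $u_j$ with $\sigma|_w=b$, and outputs $(u_j,\sigma)$. There are polynomially many targets, and the forecast can be written down in polynomial time.

\emph{Completeness.} Fix a proper $3$-coloring. In each of the $\ell$ coordinates, apply an independent uniform permutation of the three colors. This assigns a label $\sigma_u$ to every $u$ and a color tuple $b_w$ to every $w$. Draft the $K$ tokens $(u,\sigma_u)$. The verifier returns $(u_j,\sigma_{u_j})$ with $j=f(b_w)$, which is always a draft. The tuple $b_w$ is uniform. Given $b_w$, the other endpoint of each edge of $u_j$ takes each of the two remaining colors with probability $1/2$, independently across coordinates. So the returned token has exactly the target law, and $\alpha=1$.

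\emph{Soundness.} For a set $S$ of tokens, let $\cov(S)$ be the probability, over the forecast, that $S$ meets the support of the target. We claim that in the negative case,
\begin{equation}
\cov(S)\le G(|S|/K)\qquad\text{for every }S.
\label{eq:cov}
\end{equation}
Write $t=|S|/K$, $S(u)=\{\sigma:(u,\sigma)\in S\}$ and $P_j=\{\sigma|_w:\sigma\in S(u_j)\}$. Call $u$ light if $|S(u)|\le D$. Since $\E|S(u_j)|=t$, the probability that some $u_j$ is not light is at most $kt/D$.

For $i\ne j$, let $\eta$ be the probability that $u_i$ and $u_j$ are light and $P_i\cap P_j\ne\emptyset$. Consider the strategy in which the first prover answers $u$ with a uniform element of $S(u)$. The second prover draws $u'$ given $w$ and answers $\sigma'|_w$ for a uniform $\sigma'\in S(u')$. Empty lists are answered arbitrarily. This wins with probability at least $\eta/D^2$, so $\eta\le D^2s$.

Thus $P_1,\ldots,P_k$ are disjoint except with probability $kt/D+k^2D^2s$. The set $S$ misses the support exactly when $f(b)\ne j$ for all $j$ and all $b\in P_j$. When the $P_j$ are disjoint, this has probability $(1-1/k)^{\sum_j|P_j|}$ over $f$. As $\E\sum_j|P_j|\le kt$, Jensen's inequality gives
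\[
1-\cov(S)\ge(1-1/k)^{kt}-kt/D-k^2D^2s,
\]
which is \eqref{eq:cov}. A lossless verifier accepts only tokens in the support. So if its random draft set $S$ has $\E|S|\le cK$, then $\alpha\le\E\cov(S)\le\E\,G(|S|/K)\le G(c)$.

\emph{Randomized drafters.} Suppose a drafter achieves $1-e^{-c}+2\epsilon$ in the positive case. Its output satisfies $\E[\cov(S)-G(|S|/K)]\ge\epsilon$. This difference is at most one, so it exceeds $\epsilon/2$ with probability at least $\epsilon/2$. In the negative case it is never positive. The difference can be evaluated to any constant accuracy in polynomial time, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

The same threshold holds if the objective counts the extra token $Z$. Append $L-1$ forced tokens to every target and multiply the budget by $L$. The positive case then has $\alpha=L$. In the negative case, applying \eqref{eq:cov} to the first tokens of the nodes at each depth gives $\alpha\le L\,G(c)$. The extra token is negligible for large $L$.

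\section{Mean-Based Drafting}
\label{app:mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
In both parts we build a family of forecasts with uniform mean. The rule drafts from the same law for all of them.

(a) Let $V=k^2$, and choose a set $H$ of $k$ tokens. With probability $1/k$, the target is uniform on $H$. Otherwise it is a point mass on a uniform token outside $H$. One uniform draft from $H$ has acceptance rate $1/k$. Averaged over a uniform choice of $H$, the rule's $n$ drafts meet the support with probability at most $(1/k)(n/k)+n/k^2$. So for some $H$, the ratio of the two rates is at most $2n/k$.

(b) Split the vocabulary into $n+1$ equal blocks. For each $j<K$, the target is uniform on block $j$ with probability $1/(n+1)$. Otherwise it is uniform on the union of the other blocks. Drafting one token from each of these $K$ targets never rejects. For a uniformly random partition, a set of $n$ tokens misses block $j$ with probability tending to $(1-\frac1{n+1})^n>1/e$ as $V\to\infty$, and smaller sets miss it more often. Hence, for large $V$, some partition gives rejection probability at least $\frac{K-1}{e(n+1)}$.
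\end{proof}

\section{Analysis of the Smallest-Label Verifier}
\label{app:verify}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Fix $p$ and one chain. For $\nu(y)>0$ and $y\preceq x$ with $p(x|y)>0$, put
\[
m^y(x)=\min_{y\preceq w\preceq x}\frac{\nu(w)}{\nu(y)\,p(w|y)}.
\]
We claim that, given that the chain reaches $y$, the triple $(U,X,Z)$ after processing $y$ has the following law. The label $U$ is uniform on $[0,1]$. Independently, a string is continued from $y$ according to $p$. Then $X$ is its longest prefix with $m^y(X)\ge U$, and $Z$ is the next token.

We argue by induction from depth $L$ up. Consider the joint law of $U$ and the first output token after $y$. The chain moves to $yz$ with probability $\nu(yz)/\nu(y)$, and its label there is uniform by induction. Multiplying that label by $\rho(z)$ divides its density by $\rho(z)$. So step 1 contributes density $p(z|y)$ on $\{u\le\min(1,\rho(z))\}$. Step 2 occurs with the remaining probability $\sum_zp(z|y)(1-\rho(z))_+$, which equals its normalizing constant. It therefore contributes density $p(z|y)$ on $\{\rho(z)<u\le1\}$. Hence the token and the label are independent, with laws $p(\cdot|y)$ and uniform.

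Now condition on the token $z$ and the label $u$. If $u>\rho(z)$, then $X=y$, as claimed. This covers depth $L$, where $\rho(z)=0$ on the support of $p(\cdot|y)$. If $u\le\rho(z)$, then the label at $yz$ was $u/\rho(z)$. By induction, the output follows $p$ for as long as $m^{yz}(x)\ge u/\rho(z)$. Since $m^y(x)=\min\{1,\rho(z)m^{yz}(x)\}$, this is the condition $m^y(x)\ge u$. The claim follows.

At the root, $m^\emptyset=m_\nu/\nu(\emptyset)$. Condition on the number of chains and on all labels. The chains are independent and the winner depends only on the labels. So the winning output is a sample from $p$ cut at a stopping time, and continuing it from $p$ gives law $p$. This proves losslessness. It also shows that, for nonempty $x$,
\[
\PP(x\preceq X)=p(x)\,\PP\Big(\min_iU_i\le m_\nu(x)/\nu(\emptyset)\Big).
\]
The last probability is $1-(1-m_r(x))^n$ for $n$ chains from $r$, and $1-e^{-m_\nu(x)}$ for a Poisson number of chains. Summing over $x$ gives both formulas. In the Poisson case, the expected number of chains through $x$ is $\nu(x)$, so the size is at most $|\nu|$.
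\end{proof}

\section{Guarantees for the Convex Program}
\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Fix $p$ and $y\preceq x$. Since $\gamma(y)$ is a function of $W_{<y}$, equation \eqref{eq:tower} gives
\[
\mu(y)\,p(x|y)=\E_W\big[\psi(\gamma(y))\,k(x|y)\big]\ \ge\ \E_W\big[\psi(\gamma(x))\,k(x)\big].
\]
The inequality uses $\gamma(y)\ge\gamma(x)$ and $k(x|y)\ge k(x)$. The right side does not depend on $y$, so it is a lower bound on $p(x)m_\mu(x)$. If $p(x)>0$, then $k(x)/p(x)$ is a probability density over the seeds. Monotonicity of $g$ and Jensen's inequality give
\[
p(x)\,g(m_\mu(x))\ \ge\ \E_W\big[k(x)\,g(\psi(\gamma(x)))\big].
\]
If $p(x)=0$, both sides vanish. Now average over $p$, which is independent of the seeds.

(b) Since $h$ is nonincreasing along paths, $m_\mu(x)\ge h(x)m_\pi(x)$. Also $m_\pi(x)\le\pi(\emptyset)=1$. Concavity and $g(0)=0$ then give $g(m_\mu(x))\ge m_\pi(x)\,g(h(x))$.
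\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We may assume $\alpha(\Sch)>0$.

(a) Choose a threshold function $\theta:[0,1]\to[0,1]$, equal to zero below some level and one above it, with $\sum_x\E_W\theta(\gamma(x))=\size(\Sch)$. Its value at the level itself may be fractional. Among all random selections of prefixes with this expected size, thresholding maximizes the expected sum of $\gamma$. So by \eqref{eq:tower},
\[
Q:=\sum_x\E_W\big[\gamma(x)\theta(\gamma(x))\big]\ \ge\ \alpha(\Sch).
\]
Set $\kappa=B/Q$, $\psi(t)=\kappa t\,\theta(t)$ and $\nu(x)=\E_W\psi(\gamma(x))$. Then $|\nu|=B$. Also, $\nu$ is a flow, because $\sum_z\gamma(yz)=\gamma(y)$ and $\theta$ is nondecreasing. For $t\in[0,1]$, concavity and the bound $te^{-\kappa t}\le1/(e\kappa)$ give
\[
t\big(1-e^{-\psi(t)}\big)\ \ge\ \theta(t)\,t\,(1-e^{-\kappa t})\ \ge\ t\,\theta(t)-\frac{\theta(t)}{e\kappa}.
\]
Lemma~\ref{lem:transfer}(a) with $g(m)=1-e^{-m}$ now yields $A(\nu)\ge Q-B/(e\kappa)=(1-1/e)Q$.

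(b) Let $\nu(y)=\sum_{x\succeq y}\pi(x)/|x|$, where $x$ is nonempty. This is a flow with $|\nu|=\sum_x\pi(x)\le B$. In a full-depth tree, each node has a descendant at every greater depth. So $\nu(y)\ge h_{|y|}\pi(y)$, where
\[
h_t=\sum_{j=t}^L\frac1j\ \ge\ \ln\frac{L+1}{t}\quad(1\le t\le L),\qquad h_0=h_1.
\]
Put $s_t=\sum_{|x|=t}\bar a(x)$. Lemma~\ref{lem:transfer}(b) gives $A(\nu)\ge\sum_{t=1}^Ls_t\,(1-\frac{t}{L+1})$. Both factors are nonincreasing in $t$, and the second has average $1/2$. By Chebyshev's sum inequality and \eqref{eq:abar}, $A(\nu)\ge|\bar a|/2\ge\alpha(\Sch)/2$.

(c) Let $Q=|\bar a|$, $\kappa=B/Q$ and $\nu=\kappa\bar a$. Put $b(x)=\min_{y\preceq x}\bar a(y)p(x|y)$, so that $p(x)m_\nu(x)=\kappa b(x)$. We first show that
\begin{equation}
\E_p\big[a(x)\,\mathbf 1[b(x)<t\pi(x)]\big]\le t\pi(x)\qquad\text{for all }t>0.
\label{eq:weak}
\end{equation}
Let $\mathcal E_y$ be the event that $y$ is the longest prefix of $x$ with $\bar a(y)p(x|y)<t\pi(x)$. These events partition $\{b(x)<t\pi(x)\}$. Both $\mathcal E_y$ and $p(x|y)$ depend only on the rows at $y$ and below it, while $a(y)$ depends only on the rows at proper prefixes of $y$. By independence,
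\[
\E_p\big[a(x)\mathbf 1_{\mathcal E_y}\big]\le\E_p\big[a(y)p(x|y)\mathbf 1_{\mathcal E_y}\big]
=\E_p\big[\bar a(y)p(x|y)\mathbf 1_{\mathcal E_y}\big]\le t\pi(x)\,\PP(\mathcal E_y).
\]
Summing over $y$ proves \eqref{eq:weak}.

For fixed $d\ge0$, the function $v\mapsto v(1-e^{-d/v})$ is nondecreasing. Using first $a\le p$ and then $a\le\pi$, and omitting terms with $a(x)=0$, we get
\begin{align*}
A(\nu)\ \ge\ \E_p\sum_xa(x)\big(1-e^{-\kappa b(x)/\pi(x)}\big)
&=\int_0^\infty\kappa e^{-\kappa t}\,\E_p\sum_xa(x)\mathbf 1[b(x)\ge t\pi(x)]\,dt\\
&\ge\int_0^{Q/B}\kappa e^{-\kappa t}(Q-Bt)\,dt\ =\ Q/e.
\end{align*}
By \eqref{eq:abar}, this is at least $\alpha(\Sch)/e$.

(d) Draw $T$ and then a uniform leaf of $T$, and let $r(x)$ be the probability that this leaf extends $x$. Then $r$ is a flow with $r(\emptyset)=1$ and $r\ge\pi/K$. Apply Lemma~\ref{lem:transfer}(b) with $h=1/K$ and $g(m)=1-(1-m)_+^n$, sum over $x$, and use \eqref{eq:abar}.

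It remains to bound the running time. Let $N$ be the number of prefixes. In the first program, fix $\nu(\emptyset)=\max\{B,\ln(L/\epsilon)\}$. This preserves feasibility and lowers the value by at most $Le^{-\nu(\emptyset)}\le\epsilon$. Both feasible sets are then polytopes with $O(N)$ constraints and polynomial diameter. For a sampled target, the objective has a supergradient, computable in polynomial time, whose entry at $y$ is at most $\sum_{x\succeq y}p(x|y)\le L+1$, or $n(L+1)$ in the second program. Projected stochastic supergradient ascent over a set of diameter $\Delta$, with supergradients of norm at most $\Gamma$, has expected error $O(\Delta\Gamma/\sqrt J)$ after $J$ steps \citep{nemirovski}. So polynomially many steps suffice.
\end{proof}

\section{Guarantees for Fixed-Point Drafting}
\label{app:fixed}

Write $\nu=\nu_\lambda$ and $c_0=0.631$. For $t\in[0,1]$, let $\psi(t)$ be the largest $h\ge0$ with $\lambda h\le t\chi(h)$. Then $\psi$ is nondecreasing, and
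\begin{equation}
\lambda\psi(t)=t\,\chi(\psi(t)).
\label{eq:psi}
\end{equation}
We need one numerical inequality and one comparison principle.

\begin{lemma}\label{lem:numeric}
For all $t\in[0,1]$, we have $t\,F(\psi(t))\ge(c_0t-\lambda)_+$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
F(h)+\chi_0(h)/h\ \ge\ 0.6313\qquad\text{for all }h>0.
\label{eq:numeric}
\end{equation}
Note that $\beta=0.276453\ldots$ For $h\le9/7$, the left side is $\beta(h-1)+w(h)$, where $w(h)=\int_0^1e^{-sh}\,ds$. We have $w(1)=1-1/e$ and $w'(1)=-(1-2/e)$, and $w''\ge\beta/3$ on $[0,9/7]$. Put $d=\beta-(1-2/e)=0.012211\ldots$ By Taylor's theorem, the left side is at least
\[
1-\frac1e+d(h-1)+\frac\beta6(h-1)^2\ \ge\ 1-\frac1e-\frac{3d^2}{2\beta}\ >\ 0.63212-0.00082=0.6313.
\]
For $h>9/7$, we have $\chi_0(h)=1-\frac{16}{7}\beta=0.3681\ldots>1/e$, so $\chi_0(h)/h\ge1/(eh)\ge e^{-h}$. Also $F(h)=\frac{16}{7}\beta-e^{-h}$. The left side is thus at least $\frac{16}{7}\beta>0.6318$. This proves \eqref{eq:numeric}.

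Since $\chi_0(h)\le h$, replacing $\chi_0$ by $\chi$ in \eqref{eq:numeric} loses at most $10^{-4}$. If $h=\psi(t)>0$, then $\chi(h)/h=\lambda/t$ by \eqref{eq:psi}, so $tF(h)\ge c_0t-\lambda$. If $\psi(t)=0$, then $\lambda\ge t\chi'(0)\ge0.72\,t$, so $c_0t-\lambda\le0$. As $F\ge0$, the lemma follows.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Suppose $\mu\ge0$ satisfies $\lambda\mu(x)\le\E_p[p(x)\chi(m_\mu(x))]$ at every prefix, including the root. Then
\begin{equation}
A(\nu)-\lambda|\nu|\ \ge\ \E_p\sum_xp(x)\,F(m_\mu(x)).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on depth that $\mu\le\nu$. At the root this is the definition of $\nu(\emptyset)$. Let $x$ have parent $y$. The induction hypothesis gives $m_\mu(y)\le m_\nu(y)$ for every target. As $\chi$ is nondecreasing, $v=\mu(x)$ satisfies \eqref{eq:fixed}. Since $\nu(x)$ is the largest such $v$, we get $\mu(x)\le\nu(x)$.

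Equality in \eqref{eq:fixed} reads
\begin{equation}
\lambda\nu(x)=\E_p\big[p(x)\chi(m_\nu(x))\big].
\label{eq:fixedeq}
\end{equation}
Subtract this from the terms of $A(\nu)$, and use $1-e^{-m}-\chi(m)\ge F(m)$. This gives $A(\nu)-\lambda|\nu|\ge\E_p\sum_xp(x)F(m_\nu(x))$. Finally, $F$ is nondecreasing and $m_\nu\ge m_\mu$.
\end{proof}

The function $\mu$ in this lemma does not have to be a flow.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Equation \eqref{eq:fixedeq} shows that $\nu$ is a flow, because $\sum_zp(yz)=p(y)$ and $m_\nu(yz)\le m_\nu(y)$.

\emph{Token-by-token schemes.} Let $\mu(x)=\E_W\psi(\gamma(x))$. By Lemma~\ref{lem:transfer}(a) with $g=\chi$, and by \eqref{eq:psi},
\[
\E_p\big[p(x)\chi(m_\mu(x))\big]\ \ge\ \E_W\big[\gamma(x)\chi(\psi(\gamma(x)))\big]=\lambda\mu(x).
\]
So Lemma~\ref{lem:compare} applies. Lemma~\ref{lem:transfer}(a) with $g=F$ and Lemma~\ref{lem:numeric} then give
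\[
A(\nu)-\lambda|\nu|\ \ge\ \E_W\sum_x\big(c_0\gamma(x)-\lambda\big)_+\ \ge\ \E\sum_{x\in T}\big(c_0\gamma(x)-\lambda\big)=c_0\,\alpha(\Sch)-\lambda\size(\Sch).
\]

\emph{Full-depth schemes.} Let $Q=|\bar a|$ and $B=\size(\Sch)$, so $\alpha(\Sch)\le Q\le B$. Define $\zeta(x)=\min_{y\preceq x}\bar a(y)/\pi(y)$, with $\zeta(x)=0$ if $\pi(x)=0$. This function is at most one and is nonincreasing along paths. Let $\mu=\psi(\zeta)\,\pi$. By Lemma~\ref{lem:transfer}(b), the bound $\bar a\ge\zeta\pi$ and \eqref{eq:psi},
\[
\E_p\big[p(x)\chi(m_\mu(x))\big]\ \ge\ \bar a(x)\,\chi(\psi(\zeta(x)))\ \ge\ \lambda\mu(x).
\]
So Lemma~\ref{lem:compare} applies again. With Lemma~\ref{lem:transfer}(b) and Lemma~\ref{lem:numeric}, it gives
\begin{equation}
A(\nu)-\lambda|\nu|\ \ge\sum_{x:\,\zeta(x)>0}\bar a(x)\Big(c_0-\frac\lambda{\zeta(x)}\Big)_+
=\int_{\lambda/c_0}^\infty\frac\lambda{t^2}\sum_x\bar a(x)\mathbf 1[\zeta(x)\ge t]\,dt.
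\label{eq:layer}
\end{equation}
Fix $t\le1$. The prefixes with $\pi>0$ and $\zeta<t$ lie in the disjoint subtrees rooted at the minimal prefixes $y$ with $\bar a(y)<t\pi(y)$. No such $y$ is the root. Since $\bar a$ is a flow and the scheme is full-depth,
\[
\sum_{x\succeq y}\bar a(x)\ \le\ (L-|y|+1)\,\bar a(y)\ \le\ t\,(L-|y|+1)\,\pi(y)\ \le\ t\sum_{x\succeq y}\pi(x).
\]
Hence the inner sum in \eqref{eq:layer} is at least $Q-Bt$. If $\lambda B<c_0Q$, integrating up to $Q/B$ yields
\[
A(\nu)-\lambda|\nu|\ \ge\ c_0Q-\lambda B-\lambda B\ln\frac{c_0Q}{\lambda B}\ \ge\ c_0\Big(1-\frac1e\Big)Q-\lambda B,
\]
where we used $s\ln(1/s)\le1/e$. If $\lambda B\ge c_0Q$, the last bound holds because the left side is nonnegative. Since $c_0(1-1/e)>0.398$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
For a forecast with $M$ models, the right side of \eqref{eq:fixed} is concave and piecewise linear in $v$, with $O(M)$ breakpoints. Sorting them gives the largest solution in $O(M\log(2M))$ operations. There are $V$ such equations at each chain node. Each solution is an affine function of the earlier values on its path, with rational coefficients of polynomial size. So for rational input, all numbers have polynomial length.

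Let $J=\lceil2B/\epsilon\rceil$. For $1\le j\le J$, put $\lambda_j=j/J$ and $C_j=|\nu_{\lambda_j}|$. We have $C_J=0$, since $\chi(v)<v$ for $v>0$. In general, $C_j$ is the mean length of one chain multiplied by $\nu_{\lambda_j}(\emptyset)\le J$. By Hoeffding's inequality, polynomially many simulated chains give estimates $\widehat C_j\in[C_j,C_j+\epsilon/2]$ for all $j$, with probability $1-\delta$. Take $\widehat C_J=0$. On this event, Theorem~\ref{thm:fixed} gives
\begin{equation}
A(\nu_{\lambda_j})\ \ge\ c\,\alpha(\Sch)+\lambda_j(\widehat C_j-B)-\epsilon/2.
\label{eq:grid}
\end{equation}
If $\widehat C_1\le B$, use the price $\lambda_1$. Its size is at most $B$, and the middle term of \eqref{eq:grid} is at least $-B/J\ge-\epsilon/2$.

Otherwise, choose $j$ with $\widehat C_j>B\ge\widehat C_{j+1}$, and choose $t\in[0,1]$ with $t\widehat C_j+(1-t)\widehat C_{j+1}=B$. Use $\lambda_j$ with probability $t$ and $\lambda_{j+1}$ otherwise. The size is at most $B$, and the middle terms of \eqref{eq:grid} average to
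\[
(\lambda_{j+1}-\lambda_j)(1-t)(\widehat C_{j+1}-B)\ \ge\ -B/J\ \ge\ -\epsilon/2.
\]
In both cases, the accepted length is at least $c\,\alpha(\Sch)-\epsilon$.
\end{proof}

\end{document}
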